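# Uniform α Coefficients in the Extended Cutting Plane Method for Analytic Pseudoconvex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The αECP method for Mixed-Integer NonLinear Programming (MINLP) multiplies the gradient in each cutting plane by a coefficient α, which must be so large that no feasible point is lost. We ask how large α has to be near a minimizer of a constraint function, where the gradient vanishes. For real analytic pseudoconvex functions, in any dimension, every α > 1/2 suffices: cuts created close enough to a minimizer keep all nearby minimizers. The constant 1/2 is sharp. The result also holds for analytic quasiconvex functions, which are therefore star-convex near their global minimizers. Furthermore, we prove that on a compact set an analytic pseudoconvex function satisfies the gradient inequality of convex functions up to a constant factor. Hence, if the constraints are finite maxima of such functions, one α serves all cuts and all right-hand sides, with no constraint qualification. Both results fail for $C^\infty$ functions and for semialgebraic $C^k$ functions. Our counterexample answers a question of Eronen, Mäkelä and Westerlund.

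**Keywords:** MINLP; αECP; Pseudoconvex function; Real analytic function; Quasar-convexity; Weighted homogeneous polynomial

## 1 Introduction

Many design and scheduling problems lead to MINLP models whose functions are pseudoconvex but not convex. The αECP method [15, 16] solves such models through a sequence of mixed-integer linear (MILP) relaxations. When the solution $z^i$ of a relaxation violates a constraint $g(z)\le b$, the method adds the cut

$$g(z^i)-b+\alpha\,\xi^T(z-z^i)\le 0, \tag{1}$$

where $\xi$ is the gradient of $g$ at $z^i$. The cut is *valid* if it keeps every feasible point. For convex $g$ the value $\alpha=1$ is always valid.

Eronen, Mäkelä and Westerlund [3, 4] extended the method to nonsmooth $f^\circ$-pseudoconvex functions by taking $\xi$ from the Clarke subdifferential. They showed that the $i$th cut is valid once α exceeds a finite threshold $M^i$. They also pointed out that there may be no common threshold, and left open whether a problem can generate a sequence with $M^i\to\infty$ [3, Section 3.2]. The later supporting hyperplane methods [5, 14] avoid the coefficients by line searches from an interior point.

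An argument of Plastria [12] gives $M^i\le K/\|\xi\|$, where $K$ is a Lipschitz constant of $g$. This bound degenerates near a minimizer of a smooth $g$. That region matters when Slater's condition fails. It also matters when a pseudoconvex objective $f$ is handled through constraints $f(z)\le f_r$, as in [3, 15], and the bounds $f_r$ approach the minimum of $f$.

Inequalities of the same kind are standard *assumptions* in the theory of first-order methods. Quasar-convexity [6, 7] says that one α keeps a given minimizer in all cuts with $b=\min g$. In general it follows neither from pseudoconvexity nor from strong quasiconvexity [7, 8]. Tilted convexity [10, 11] is a stronger condition, which concerns all pairs of points. For convex functions, the flatness hypothesis $\mathbf H_1(\gamma)$ of [1] says that $\alpha=1/\gamma$ suffices near the minimizers. Convexity alone gives $\gamma=1$, and some $\gamma>1$ is obtained in [1, Lemma 2.6] from a Lipschitz gradient and quadratic growth.

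In this article we ask what really happens to α near a minimizer, however degenerate, when the function is real analytic. We prove the following.

* If $f$ is analytic and quasiconvex, $\hat z$ is a global minimizer and $\gamma<2$, then
$$\nabla f(z)^T(z-w)\ge\gamma\,\big(f(z)-f(w)\big) \tag{2}$$
for all $z$ and all minimizers $w$ in a neighbourhood of $\hat z$ (Theorem 3.5). In particular, analytic convex functions satisfy $\mathbf H_1(\gamma)$ for all $\gamma\in[1,2)$. To our knowledge even this special case is new.
* An analytic pseudoconvex function is tilted convex on every compact set (Theorem 4.1). A pseudoconvex polynomial that attains its minimum is tilted convex on the whole space (Theorem 4.2). The thresholds $M^i$ are bounded when the constraints are finite maxima of analytic pseudoconvex functions (Theorem 4.3).
* There are problems with one continuous and one binary variable on which $M^i\to\infty$. The constraint can be $C^\infty$, or semialgebraic and $C^k$ for any given $k$ (Theorem 5.1).

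Two tools are adapted from earlier work. One is Plastria's estimate. The other is the weighted homogeneous principal part, which Schulz [13] constructed for convex functions of finite type at an isolated minimizer; we need it for quasiconvex functions and nonisolated minimizers. The main new step is Theorem 3.3. It shows that the Euler vector field of the principal part is an average of coordinate projections, selected by divisibility, each of which preserves the level sets.

Section 2 collects the definitions and a general estimate. Section 3 proves (2), and Section 4 proves the uniform bounds and applies them to the algorithm. Section 5 contains the examples and Section 6 the conclusions.

## 2 Preliminaries

Throughout, $U\subset\mathbb R^n$ is open and convex, $\partial f$ is the Clarke subdifferential [2], and a minimizer means a global minimizer.

**Definition 2.1.** A function $f:U\to\mathbb R$ is *quasiconvex* if all the sets $\{z\mid f(z)\le b\}$ are convex. A function $f\in C^1(U)$ is *pseudoconvex* if $f(w)<f(z)$ implies $\nabla f(z)^T(w-z)<0$.

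**Theorem 2.2.** *Let $f\in C^1(U)$.*

(i) *If $f$ is quasiconvex and $f(w)\le f(z)$, then $\nabla f(z)^T(w-z)\le0$. The inequality is strict if $f(w)<f(z)$ and $\nabla f(z)\ne0$.*

(ii) *The function $f$ is pseudoconvex if and only if it is quasiconvex and all its stationary points are minimizers.*

*Proof.* For the first claim of (i), and for the quasiconvexity of pseudoconvex functions, see [9, Chapter 9]. The strict inequality follows by applying the first claim to $w+s\nabla f(z)$ with small $s>0$. The rest of (ii) is then immediate. □

For $\alpha\ge1$ denote $\phi_\alpha(s)=\max\{\alpha s,\ s/\alpha\}$. This expression is nondecreasing in both $s$ and α.

**Definition 2.3.** Let $f:U\to\mathbb R$ be locally Lipschitz continuous. A number $\alpha\ge1$ is *admissible* for $f$ on $A\subset U$ if

$$\xi^T(w-z)\le\phi_\alpha\big(f(w)-f(z)\big)\quad\text{for all } z,w\in A,\ \xi\in\partial f(z). \tag{3}$$

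This is the tilted convexity of [10], written with a single parameter. For $\alpha=1$ it is the subgradient inequality of convex functions. If $f(w)\le b<f(z)$, then (3) gives

$$f(z)-b+\alpha\,\xi^T(w-z)\le f(w)-b\le0. \tag{4}$$

Thus an admissible α gives valid cuts on $A$ for every right-hand side $b$.

The inequalities (2) and (3) are invariant under affine changes of variables, under adding a constant to $f$, and under multiplying $f$ by a positive number. We will use this to rescale $f$, so we need an estimate for sequences of functions.

We write $F_i\to F$ in $C^1(W)$, where $W$ is open, if each compact subset of $W$ lies in the domain of $F_i$ for large $i$, and the functions and their gradients converge uniformly on it. The first case in the next proof is Plastria's argument [12].

**Lemma 2.4.** *Let $F_i$ be quasiconvex $C^1$ functions on open convex sets, and let $F_i\to F$ in $C^1(W)$. Let $z^i\to z\in W$ and $w^i\to w\in W$. Suppose that $\nabla F\neq0$ at each of the points $z,w$ at which $F$ equals $\max\{F(z),F(w)\}$. Then there is $\alpha\ge1$ such that, for all large $i$,*

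$$\nabla F_i(z^i)^T(w^i-z^i)\le\phi_\alpha\big(F_i(w^i)-F_i(z^i)\big).$$

*Proof.* Denote $\xi_i=\nabla F_i(z^i)$ and $\Delta_i=F_i(w^i)-F_i(z^i)$. Then $\xi_i\to\nabla F(z)$. By splitting the sequence in two, we may assume that $\Delta_i<0$ for all $i$ or that $\Delta_i\ge0$ for all $i$.

Suppose that $\Delta_i<0$. Then $F(z)\ge F(w)$, so $\nabla F(z)\neq0$. Choose $r>0$ with $\operatorname{cl}B(w;2r)\subset W$. There is $K>0$ such that for large $i$ we have $\|\nabla F_i\|\le K$ on this ball, $|\Delta_i|\le Kr$ and $\|w^i-w\|\le r$. The point

$$v^i=w^i+\frac{|\Delta_i|}{K}\,\frac{\xi_i}{\|\xi_i\|}$$

lies in the ball, and $F_i(v^i)\le F_i(w^i)+|\Delta_i|=F_i(z^i)$. Theorem 2.2 (i) gives $\xi_i^T(w^i-z^i)\le\Delta_i\|\xi_i\|/K$. The claim follows, since $\|\xi_i\|$ has a positive limit.

Suppose that $\Delta_i\ge0$. Then $\nabla F(w)\ne0$. If $F(w)>F(z)$, the claim holds because $\xi_i^T(w^i-z^i)$ is bounded and $\Delta_i$ has a positive limit. Otherwise $\Delta_i\to0$. Let $p=2\nabla F(w)/\|\nabla F(w)\|^2$. On a fixed ball around $w$ we have $\nabla F_i^Tp\ge1$ for large $i$. Hence $F_i(w^i-\Delta_ip)\le F_i(z^i)$, and Theorem 2.2 (i) gives $\xi_i^T(w^i-z^i)\le\Delta_i\,\xi_i^Tp$. The numbers $\xi_i^Tp$ are bounded, which proves the claim. □

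We use analyticity only through the following property.

**Definition 2.5.** A function $f\in C^\infty(U)$ is of *finite type* if, for every minimizer $\hat z$ and every $v\in\mathbb R^n$, the function $s\mapsto f(\hat z+sv)$ either is constant or has a nonzero derivative of some positive order at $s=0$.

Every real analytic function on $U$ is of finite type. Note that we allow constant directions, so the minimizers need not be isolated.

## 3 Cutting planes near a minimizer

We first prove (2) for a class of polynomials. Then we show that every quasiconvex function of finite type resembles such a polynomial near its minimizers.

### 3.1 Model polynomials

Fix even positive integers $m_1,\dots,m_d$, called the *orders*. For $x\in\mathbb R^d$ and $t>0$ denote

$$\delta_tx=(t^{1/m_1}x_1,\dots,t^{1/m_d}x_d),\qquad \sigma(x)=\sum_{j=1}^dx_j^{m_j},\qquad D=\operatorname{diag}\Big(\frac1{m_1},\dots,\frac1{m_d}\Big).$$

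Then $\sigma(\delta_tx)=t\sigma(x)$, and the set $\{\sigma\le1\}$ is compact. Let $E_m$ be the span of the unit vectors $e_j$ with $m_j=m$. The *weight* of a monomial $x^\beta$ is $\langle\beta\rangle=\sum_j\beta_j/m_j$.

**Definition 3.1.** A polynomial $P$ on $\mathbb R^d$ is a *model polynomial* if it is quasiconvex, it is positive outside the origin, and all its monomials have weight 1.

A model polynomial satisfies $P(\delta_tx)=tP(x)$. Differentiation at $t=1$ gives Euler's identity

$$\nabla P(x)^TDx=P(x). \tag{5}$$

In particular, $\nabla P(x)\ne0$ for $x\neq0$, and $P$ is pseudoconvex.

**Lemma 3.2.** *Let $P\ge0$ be a quasiconvex polynomial whose monomials have weight 1. If $P>0$ on $E_m\setminus\{0\}$ for every $m$, then $P$ is a model polynomial.*

*Proof.* The set $V=\{P=0\}=\{P\le0\}$ is convex and contains the origin. If $x\in V$, the polynomial $s\mapsto P(sx)$ vanishes on $[0,1]$, and hence identically. Thus $V$ is a linear subspace. It is invariant under the diagonal map $\delta_2$, whose eigenspaces are the spaces $E_m$. A nonzero invariant subspace would contain an eigenvector, so $V=\{0\}$. □

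Identity (5) controls the derivative of $P$ in the direction $Dx$, whereas a cutting plane needs the direction $x$. Quasiconvexity does not fix the signs of the individual terms $x_j\,\partial_jP(x)$, so the two derivatives cannot be compared term by term. The next theorem compares them by averaging.

**Theorem 3.3.** *Let $P$ be a model polynomial and let $q$ be the least common multiple of its orders. Let $\rho$ be the proportion of the integers $1,\dots,q$ that are divisible by at least one order. Then $0<\rho\le\frac12$ and*

$$\nabla P(x)^Tx\ \ge\ \frac1\rho\,P(x)\ \ge\ 2P(x)\quad\text{for all }x\in\mathbb R^d.$$

*Proof.* The number $q$ is counted in ρ. No odd number is counted, since the orders are even. Hence $0<\rho\le\frac12$.

For $k=1,\dots,q$ let $\Pi_k$ be the projection that keeps the coordinates $x_j$ with $m_j\mid k$ and sets the others to zero. We claim that

$$P(\Pi_kx)\le P(x). \tag{6}$$

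Let $y=\Pi_kx$, and let $l$ be an index with $m_l\nmid k$. A monomial $x^\beta$ can contribute to $\partial_lP(y)$ only if $\beta_l=1$ and $\beta_j=0$ for all other $j$ with $m_j\nmid k$. For such a monomial, multiplying the equation $\langle\beta\rangle=1$ by $k$ gives

$$\frac k{m_l}=k-\sum_{j:\ m_j\mid k}\beta_j\,\frac k{m_j}.$$

The right side is an integer and the left side is not. So there is no such monomial, and $\partial_lP(y)=0$. The vector $x-y$ has nonzero coordinates only at these indices $l$. Therefore $\nabla P(y)^T(x-y)=0$, and the pseudoconvexity of $P$ gives (6).

By (6) and Theorem 2.2 (i),

$$\nabla P(x)^T\Pi_kx\le\nabla P(x)^Tx. \tag{7}$$

The coordinate $x_j$ is kept by exactly $q/m_j$ of the projections. Hence

$$D=\frac1q\sum_{k=1}^q\Pi_k .$$

Exactly $\rho q$ terms of this sum are nonzero. Applying (7) to these terms and using (5), we obtain

$$P(x)=\frac1q\sum_{k=1}^q\nabla P(x)^T\Pi_kx\le\rho\,\nabla P(x)^Tx. \qquad\square$$

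### 3.2 The principal part

The next theorem extends the decomposition of Schulz [13] and uses the same flag of subspaces. If the minimizer is unique, then $d=n$ and the variable $u$ is absent.

**Theorem 3.4.** *Let $f:U\to\mathbb R$ be a nonconstant quasiconvex function of finite type with minimum $f(0)=0$. There are linear coordinates $z=(u,x)\in\mathbb R^{n-d}\times\mathbb R^d$, with $d\ge1$, and even orders $m_1,\dots,m_d$ such that the following holds for $\Omega=\{u\mid(u,0)\in U\}$ and $W=\Omega\times\mathbb R^d$.*

(i) *The set of minimizers of $f$ is $\Omega\times\{0\}$.*

(ii) *As $t\to0^+$, the functions $F_t(u,x)=t^{-1}f(u,\delta_tx)$ converge in $C^1(W)$ to a function $P$.*

(iii) *For every $u\in\Omega$, the function $P(u,\cdot)$ is a model polynomial.*

*If $\nabla^2f(0)=0$, then no order equals 2.*

*Proof.* Define

$$S_k=\{v\in\mathbb R^n\mid f(sv)=O(|s|^k)\text{ as }s\to0\}.$$

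Since $0\le f(s(v+v'))\le\max\{f(2sv),f(2sv')\}$ for small $|s|$, these sets are linear subspaces. The chain $\mathbb R^n=S_2\supset S_3\supset\cdots$ stabilizes at a subspace $S$.

By Definition 2.5, $f$ vanishes on $U\cap S$. Conversely, if $f(v)=0$, then $f(sv)=0$ for $s\in[0,1]$. All derivatives at $s=0$ then vanish, so $v\in S$. Thus the set of minimizers is $U\cap S$.

Choose subspaces $E_m$ with $S_m=E_m\oplus S_{m+1}$. For $v\in E_m\setminus\{0\}$, Taylor's formula gives

$$f(sv)=c(v)s^m+O(|s|^{m+1}),\qquad c(v)\ne0. \tag{8}$$

As $f\ge0$, the number $m$ is even and $c(v)>0$. Let $u$ be coordinates on $S$. Let $x$ be coordinates with respect to a union of bases of the spaces $E_m$, and give the order $m$ to the basis vectors of $E_m$. Then (i) holds. If $\nabla^2f(0)=0$, then $S_3=\mathbb R^n$ and $E_2=\{0\}$.

Every compact subset of $W$ lies in the domain of $F_t$ for small $t$. Fix $(u,x)\in W$ and choose $\theta\in(0,1)$ with $u/(1-\theta)\in\Omega$. We have the convex combination

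$$(u,\delta_tx)=(1-\theta)\Big(\frac u{1-\theta},0\Big)+\sum_{j=1}^d\frac\theta d\Big(0,\frac d\theta\,t^{1/m_j}x_je_j\Big).$$

By quasiconvexity and (8), $0\le f(u,\delta_tx)=O(t)$. Thus $F_t(u,x)$ stays bounded as $t\to0^+$.

Let $\bar m=\max_jm_j$. Taylor's formula in $x$, with integral remainder, gives on $U\cap W$

$$f(u,x)=\sum_{|\beta|\le\bar m}a_\beta(u)x^\beta+\sum_{|\beta|=\bar m+1}r_\beta(u,x)x^\beta,$$

where $a_\beta$ and $r_\beta$ are smooth. All monomials in the second sum have weight greater than 1. Let $P_\kappa$ be the part of the first sum with weight κ. In $F_t$ each term acquires the factor $t^{\langle\beta\rangle-1}$, so

$$F_t=\sum_{\kappa\le1}t^{\kappa-1}P_\kappa+R_t,\qquad R_t\to0\text{ in }C^1(W).$$

The sum is finite, and $F_t$ stays bounded at every point of $W$. Hence $P_\kappa=0$ for $\kappa<1$, and (ii) holds with $P=P_1$.

As a limit of the functions $F_t$, the function $P$ is nonnegative and quasiconvex on $W$. By (8), $P(0,v)=c(v)>0$ for $v\in E_m\setminus\{0\}$. Lemma 3.2 shows that $P(0,\cdot)$ is a model polynomial.

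Finally, suppose that $P(u,x)=0$. For small $\varepsilon>0$ we have $-\varepsilon u\in\Omega$ and $P(-\varepsilon u,0)=0$. The segment between these two zeros contains the point $(0,\frac\varepsilon{1+\varepsilon}x)$. Thus $P$ vanishes there, which forces $x=0$. This proves (iii). □

### 3.3 The local inequality

The two preceding theorems combine into our first main result.

**Theorem 3.5.** *Let $f:U\to\mathbb R$ be a quasiconvex function that is real analytic or, more generally, of finite type. Let $\hat z$ be a minimizer. For every $\gamma<2$ there is a ball $V\subset U$ centred at $\hat z$ such that*

$$\nabla f(z)^T(z-w)\ge\gamma\,\big(f(z)-f(w)\big)$$

*for all $z\in V$ and all minimizers $w\in V$. The same statement holds for some $\gamma>2$ if and only if $\nabla^2f(\hat z)=0$.*

*Proof.* We may assume that $f$ is nonconstant, $\hat z=0$ and $f(0)=0$. Use the coordinates of Theorem 3.4, and let ρ be as in Theorem 3.3. We prove the inequality for every $\gamma<1/\rho$.

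Suppose that it fails for points $z^i=(u^i,x^i)\to0$ and minimizers $w^i=(v^i,0)\to0$. Then $x^i\ne0$, since otherwise both sides vanish. Put $t_i=\sigma(x^i)$ and $\bar x^i=\delta_{1/t_i}x^i$. Then $t_i\to0$ and $\sigma(\bar x^i)=1$, so along a subsequence $\bar x^i\to\bar x\ne0$. After rescaling, our assumption reads

$$\nabla F_{t_i}(u^i,\bar x^i)^T(u^i-v^i,\ \bar x^i)<\gamma\,F_{t_i}(u^i,\bar x^i).$$

In the limit we get

$$\nabla_xP(0,\bar x)^T\bar x\le\gamma P(0,\bar x)<\frac1\rho P(0,\bar x),$$

which contradicts Theorem 3.3.

If $\nabla^2f(0)=0$, then no order divides 2, so $1/\rho>2$. Otherwise there is $v$ with $v^T\nabla^2f(0)v>0$. Then $\nabla f(sv)^T(sv)/f(sv)\to2$ as $s\to0$, and no $\gamma>2$ is possible. □

For $z\in V$ and a minimizer $w\in V$, put $h(s)=f(w+s(z-w))-f(w)$. The theorem gives $sh'(s)\ge\gamma h(s)$, and hence $h(s)\le s^\gamma h(1)$ for $0<s\le1$. With $\gamma=1$ this says that $f$ is star-convex on $V$.

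In terms of the cuts (1), let $g$ be an analytic pseudoconvex function with a unique minimizer $\hat z$, and let $b=g(\hat z)$. Then any fixed $\alpha>\frac12$ is valid for all cuts created close enough to $\hat z$. In particular, the initial value $\alpha=1$ of the αECP method is already valid there.

## 4 One coefficient for all cutting planes

### 4.1 Existence of an admissible coefficient

Next, we consider arbitrary pairs of points. Lemma 2.4 handles them unless both approach minimizers. In that case we rescale first and then apply the same lemma.

**Theorem 4.1.** *Let $f:U\to\mathbb R$ be pseudoconvex. Suppose that $f$ is of finite type (for example, real analytic) or has no stationary points. Then $f$ has an admissible α on every compact set $A\subset U$.*

*Proof.* Suppose not. Then for each $i$ there are $z^i,w^i\in A$ that violate (3) with $\alpha=i$. Passing to a subsequence, let $z^i\to\hat z$ and $w^i\to\hat w$.

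By Lemma 2.4 with $F_i=f$, one of the limits is a stationary point with the value $\max\{f(\hat z),f(\hat w)\}$. By pseudoconvexity, both limits are then minimizers. In particular, $f$ is of finite type. It is nonconstant, because it violates (3).

We may assume that $\hat z=0$ and $f(0)=0$. In the coordinates of Theorem 3.4 write $z^i=(u^i,x^i)$ and $w^i=(v^i,y^i)$. Then $u^i\to0$, $v^i\to\hat v\in\Omega$ and $x^i,y^i\to0$. Two minimizers satisfy (3), so $x^i$ and $y^i$ are not both zero. Put

$$t_i=\sigma(x^i)+\sigma(y^i),\qquad\bar x^i=\delta_{1/t_i}x^i,\qquad\bar y^i=\delta_{1/t_i}y^i.$$

Then $t_i\to0^+$. Along a subsequence, $\bar x^i\to\bar x$ and $\bar y^i\to\bar y$ with $\sigma(\bar x)+\sigma(\bar y)=1$.

By Theorem 3.4 (iii), $\max\{P(0,\bar x),P(\hat v,\bar y)\}>0$. By (5), $\nabla P\neq0$ wherever $P>0$. Hence Lemma 2.4 applies to the functions $F_{t_i}$ and the points $(u^i,\bar x^i)$ and $(v^i,\bar y^i)$. Since (3) is invariant under the rescaling, the pairs $z^i,w^i$ satisfy (3) with a fixed α for all large $i$. This is a contradiction. □

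Conversely, (3) implies pseudoconvexity. Thus an analytic function is pseudoconvex exactly when it has an admissible α on every compact set. For polynomials the rescaling also works at infinity.

**Theorem 4.2.** *A pseudoconvex polynomial $f$ on $\mathbb R^n$ that attains its minimum has an admissible α on the whole of $\mathbb R^n$.*

*Proof.* Let $f$ be nonconstant with minimum $f(0)=0$. By Theorem 3.4 (i), the minimizers form a subspace $S$. For $v\in S$ and $\theta\in(0,1)$ we have

$$f((1-\theta)z+v)\le\max\{f(z),f(v/\theta)\}=f(z).$$

Letting $\theta\to0$ gives $f(z+v)\le f(z)$, and equality holds by symmetry. We may therefore restrict $f$ to a complement of $S$ and assume that $S=\{0\}$.

By quasiconvexity, the sets $T_k=\{v\mid f(sv)=O(|s|^k)\text{ as }|s|\to\infty\}$ are subspaces. They increase from $T_0=\{0\}$ to $T_{\deg f}=\mathbb R^n$. Choose $E_m$ with $T_m=E_m\oplus T_{m-1}$. For $v\in E_m\setminus\{0\}$ the nonnegative polynomial $s\mapsto f(sv)$ has degree exactly $m$. So $m$ is even and the leading coefficient $c(v)$ is positive.

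Define coordinates and orders from the spaces $E_m$ as before. As $t\to\infty$,

$$0\le f(\delta_tx)\le\max_jf(nt^{1/m_j}x_je_j)=O(t).$$

Hence $f$ has no monomials of weight greater than 1. Therefore $F_t=t^{-1}f\circ\delta_t$ converges in $C^1(\mathbb R^n)$, as $t\to\infty$, to the part $P$ of $f$ with weight 1. This limit is nonnegative and quasiconvex, and $P(v)=c(v)>0$ on $E_m\setminus\{0\}$. By Lemma 3.2 it is a model polynomial.

Suppose that $z^i,w^i$ violate (3) with $\alpha=i$. By Theorem 4.1, $t_i=\sigma(z^i)+\sigma(w^i)\to\infty$. Along a subsequence, the points $\delta_{1/t_i}z^i$ and $\delta_{1/t_i}w^i$ have limits that are not both zero. Lemma 2.4 applied to $F_{t_i}$ gives a contradiction, as in the previous proof. □

### 4.2 The algorithm with a constant coefficient

Consider the problem

$$\begin{array}{ll}\min & c^Tz\\ \text{s.t.} & g_j(z)\le b_j,\quad j=1,\dots,J\qquad\qquad(P)\\ & z\in L,\end{array}$$

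where $L\subset U$ is a compact set given by linear and integrality constraints. Denote $\hat g(z)=\max_j\{g_j(z)-b_j\}$. With zero tolerance and no updating of the coefficients, the method of [3] is as follows.

**Algorithm 4.1.**

0. Set $i=0$.
1. Minimize $c^Tz$ over the points of $L$ that satisfy all cuts created so far. If there are no such points, stop. Otherwise denote the solution by $z^i$.
2. If $\hat g(z^i)\le0$, stop.
3. Choose a most violated constraint $j$, a subgradient $\xi\in\partial g_j(z^i)$ and a coefficient $\alpha^i>0$. Add the corresponding cut (1), increase $i$ by one and return to step 1.

Let $M^i$ be the infimum of the positive coefficients for which the $i$th cut is valid. The consequences for the algorithm are collected in the next theorem.

**Theorem 4.3.** *Let each $g_j$ be a maximum of finitely many functions on $U$, each of which is convex, or pseudoconvex without stationary points, or pseudoconvex of finite type. Then there is $\alpha^*\geq 1$, depending only on $L$ and the functions $g_j$, such that the following holds for all $b$ and $c$.*

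(i) *Every cut with a coefficient at least $\alpha^*$ is valid. In particular, $M^i\le\alpha^*$ for all $i$.*

(ii) *Let $\alpha^i=\alpha\ge\alpha^*$ for all $i$. If $(P)$ is infeasible, Algorithm 4.1 stops at step 1 after finitely many iterations. If $(P)$ is feasible, the algorithm stops at a global minimum of $(P)$ or generates a sequence whose accumulation points are all global minima.*

*Proof.* By Theorem 4.1 there is $\alpha^*$ that is admissible on $L$ for all the finitely many functions in the maxima. Let $h$ be one of the functions defining $g_j$, and suppose that $h(z)=g_j(z)$ at $z\in L$. For $\xi\in\partial h(z)$ and $w\in L$,

$$\xi^T(w-z)\le\phi_{\alpha^*}(h(w)-h(z))\le\phi_{\alpha^*}(g_j(w)-g_j(z)).$$

Every element of $\partial g_j(z)$ is a convex combination of such vectors $\xi$ [2, Proposition 2.3.12]. Hence every $\alpha\ge\alpha^*$ is admissible for $g_j$ on $L$, and (i) follows from (4).

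Part (ii) is the usual cutting plane argument (compare [3, Theorem 3.7]). By (i), every MILP problem is a relaxation of $(P)$, so a finite stop gives the correct answer. Suppose that the run is infinite, and let $K$ bound the subgradients on $L$. For $k>i$ the point $z^k$ satisfies the $i$th cut, and thus

$$0<\hat g(z^i)\le\alpha K\|z^k-z^i\|.$$

Accumulation points exist because $L$ is compact, and this inequality shows that they are feasible. They are optimal, since each $c^Tz^i$ is a lower bound for the optimal value. □

The nonsmooth objective functions of all three test problems in [3] have the form required in Theorem 4.3. Since $\alpha^*$ does not depend on $b$, one coefficient serves all the constraints $f(z)\le f_r$ that Algorithm 4.1 of [3] creates from such an objective.

## 5 Examples

### 5.1 The constants

The polynomial $f(x)=x^2+x^3+x^4$ is convex with minimizer 0. We have $xf'(x)-2f(x)=x^3+2x^4<0$ for $-\frac12<x<0$. Thus $\gamma=2$ cannot be included in Theorem 3.5.

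Next, let $f'(x)=x((x-1)^2+\varepsilon)$. For $\varepsilon>0$ this quartic is pseudoconvex, and (3) with $z=1$ and $w=0$ requires $\alpha\ge\frac12+\frac1{12\varepsilon}$. Hence the coefficient in Theorem 4.1 cannot be bounded in terms of the dimension and the degree. The case $\varepsilon=0$ shows that quasiconvexity is not enough for that theorem.

Finally, for $f(x)=x+x^3$, $z=0$ and $w<0$, inequality (3) requires $\alpha\ge1+w^2$. So Theorem 4.2 fails without a minimizer.

### 5.2 A model polynomial that cannot be convexified

One might suspect that an analytic pseudoconvex function is convex near a minimizer, at least after an increasing transformation. This is false. Let

$$P(x,y)=x^4+\lambda x^2y^4+y^8,\qquad\lambda>0,$$

and let $\eta=(-P_y,P_x)$ be the tangent vector of the level curves. Direct expansion gives $\eta^T\nabla^2P\,\eta=16y^{18}H_\lambda(x^2/y^4)$ for $y\neq0$, where

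$$H_\lambda(r)=12\lambda r^4+(8\lambda^2+56)r^3+(72\lambda-3\lambda^3)r^2+(6\lambda^2+48)r+8\lambda.$$

All coefficients of $H_2$ are positive, while $H_9(1)=-121$. By continuity there is $\lambda\in(2,9)$ for which the minimum of $H_\lambda$ on $[0,\infty)$ is zero. It is attained at some $r_0>0$. For this λ the positive level curves of $P$ are regular simple closed curves with nonnegative curvature. They bound convex sets, so $P$ is a model polynomial with orders 4 and 8.

Differentiating (5) gives $\nabla^2P\,Dz=(I-D)\nabla P$, where $z=(x,y)$. On the curve $x^2=r_0y^4$ with $x,y>0$ we therefore have

$$\eta^T\nabla^2P\,\eta=0,\qquad\eta^T\nabla^2P\,Dz=\tfrac18P_xP_y>0. \tag{9}$$

Suppose that $\psi\circ P$ is convex near the origin for some strictly increasing ψ. Then $x\mapsto\psi(x^4)$ is convex and strictly increasing for small $x>0$. Hence ψ has a second-order expansion with $\psi'>0$ at almost every small positive level. At the point of the above curve on such a level, the matrix $G=\psi'\nabla^2P+\psi''\nabla P\nabla P^T$ must be positive semidefinite. But (9) gives $\eta^TG\eta=0$ and $G\eta\neq0$, a contradiction.

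### 5.3 A problem with $M^i\to\infty$

We now answer the question from [3]. Consider the problem

$$\begin{array}{ll}\min & -x-2y\\ \text{s.t.} & g(x,y)\le0\qquad\qquad(P1)\\ & 0\le x\le1,\quad y\in\{0,1\}.\end{array}$$

**Theorem 5.1.** *There is a pseudoconvex function $g\in C^\infty(\mathbb R^2)$ for which $(P1)$ has the unique solution $(0,1)$ and the following holds.*

(i) *Every run of Algorithm 4.1 with valid cuts is infinite. It converges to $(0,1)$ if and only if $M^i\to\infty$.*

(ii) *The run with $\alpha^i=M^i$ has valid cuts and converges to $(0,1)$.*

*For each $k\ge1$ the same holds with a semialgebraic pseudoconvex $g\in C^k(\mathbb R^2)$. The conclusions of Theorems 3.5 and 4.1 fail for these functions.*

*Proof.* We first construct $g$. For $t>0$ define

$$R(x,t)=\sqrt{x^2/t^2+t^2},\qquad\Phi(x,t)=R(x,t)-2t.$$

The function Φ is convex in $x$. Since $R\ge t$, we have

$$\Phi_x=\frac x{t^2R},\qquad\Phi_t=\frac{t-x^2/t^3}R-2\le-1.$$

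Moreover, $\Phi(0,t)=-t$, and for $x\ne0$ we have $\Phi(x,t)\to\infty$ as $t\to0^+$. Thus, outside the ray $N=\{0\}\times[0,\infty)$, the equation $\Phi(x,t)=y$ has a unique solution $t=\tau(x,y)>0$. Put $\tau=0$ on $N$.

For $t>0$ we have $\{\tau\le t\}=\{y\ge\Phi(x,t)\}$, and the same holds with strict inequalities. Hence τ is continuous and quasiconvex. It is also semialgebraic. Outside $N$ it is smooth, with

$$\nabla\tau=\frac{(\Phi_x,-1)}{|\Phi_t|}\neq0.$$

By induction, every partial derivative of τ is a polynomial in $x$, τ, $1/\tau$, $1/R$ and $1/\Phi_t$. On bounded sets it is therefore $O(\tau^{-l})$ for some $l$.

Let $g=\psi\circ\tau$, where $\psi(0)=0$ and either

$$\psi(t)=\exp(-t^{-1/2})\qquad\text{or}\qquad\psi(t)=t^p$$

with a large integer $p$. In the first case all derivatives of $g$ tend to zero at $N$. In the second case those of order at most $k$ do. By the mean value theorem, $g$ is $C^\infty$ or $C^k$, respectively. It is quasiconvex, and its stationary points are the minimizers $N$. So $g$ is pseudoconvex by Theorem 2.2 (ii).

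Next we calculate the thresholds. Let $x,y>0$ and $t=\tau(x,y)$. Then $R=y+2t$ and $x^2=t^2(R^2-t^2)$, which gives

$$x\Phi_x-y=\frac{t(2y+3t)}R,\qquad|\Phi_t|=\frac{y^2+6yt+6t^2}{tR}.$$

The least coefficient for which the cut at $(x,y)$ keeps the origin is therefore

$$M(x,y)=\frac{g(x,y)}{\nabla g(x,y)^T(x,y)}=\frac{\psi(t)}{\psi'(t)}\cdot\frac{y^2+6yt+6t^2}{t^2(2y+3t)}.$$

Here $\psi/\psi'$ equals $2t^{3/2}$ or $t/p$. In both cases $M(x,y)\to\infty$ as $x\to0^+$, for every fixed $y>0$. Thus (2) with $w=0$ fails in every neighbourhood of the origin for every $\gamma>0$, and no α is admissible there.

Finally, consider a run with valid cuts. The feasible points of $(P1)$ are $(0,0)$ and $(0,1)$. The latter has objective value $-2$, while all points of $L$ with $y=0$ have value at least $-1$. Hence $z^i=(x^i,1)$ for all $i$, and $x^0=1$.

Every cut holds at $(0,0)$. As $g_y<0$ outside $N$, it holds strictly at $(0,1)$. By induction $x^i>0$ for all $i$, so the run is infinite, and $M^i=M(x^i,1)$. The sequence $(x^i)$ decreases to a limit $\hat x\ge0$. Since $M(\cdot,1)$ is continuous on $(0,1]$, we have $M^i\to\infty$ exactly when $\hat x=0$. This proves (i).

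The choice $\alpha^i=M^i$ gives valid cuts. If $\hat x>0$, these coefficients are bounded, and the $i$th cut gives

$$g(z^i)\le\alpha^i\,g_x(z^i)\,(x^i-x^{i+1})\to0.$$

This contradicts $g(\hat x,1)>0$ and proves (ii). □

## 6 Conclusions

We studied the size of the α coefficients at the points where the gradient of a constraint vanishes. For analytic pseudoconvex functions these points cause no blow-up. Near a minimizer, any $\alpha>\frac12$ keeps the nearby minimizers. On a compact set, one coefficient is valid for all cuts and all right-hand sides, and this extends to the nonsmooth functions obtained as finite maxima.

Neither infinite differentiability nor semialgebraicity can replace analyticity. In both classes we found a two-variable problem on which every convergent run with valid cuts has $M^i\to\infty$.

The coefficient $\alpha^*$ and the neighbourhood in Theorem 3.5 come from compactness arguments, and we give no procedure for computing them. The updating rules of the αECP method are therefore still needed in practice.
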